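\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate}
\usepackage[margin=1in]{geometry}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\tO}{\widetilde O}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Imag}{Im}
\DeclareMathOperator*{\argmin}{arg\,min}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\allowdisplaybreaks

\begin{document}

\title{\Large\textbf{Beyond the Oracle: The Efficiency Bound for High-dimensional Sparse Linear IV}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a linear IV model that is sparse in both stages, a penalized estimator is called oracle efficient if it matches an estimator that knows which regressors are irrelevant and drops them. This paper shows that the oracle can be beaten and determines by exactly how much. The 1st stage residuals of the $p$ dropped regressors are informative about the structural error, but the way to use them must be learned from $n$ observations. For every limit of $p/n$ in $[0,\infty]$ and every well-conditioned error covariance matrix, known only up to a rotation of those $p$ errors, I derive a local minimax bound that applies to all estimators. It is the three-stage least squares variance with an explicit effective precision matrix. A one-step update built from ridge regressions attains the bound with no knowledge of the covariance matrix. It does so for every rotation under a partial orthogonality condition, and for asymptotically almost every rotation without that condition when $p/n$ has a positive limit. Oracle two-stage least squares can be efficient only if $p/n\to\infty$ or the dropped regressors are asymptotically exogenous.
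\end{abstract}

\section{Introduction}

Genetic and other large datasets often contain thousands of endogenous variables, each moved by a handful of instruments, of which only a few affect the outcome. The standard response is to select instruments in the 1st stage, select regressors in the 2nd stage, and discard the rest. The procedure is considered a complete success if it has the oracle property, meaning that it behaves as if the irrelevant variables had never been in the data.

Consider the model
\[
Y=X'\beta+u,\qquad X=\alpha'Z+v,
\]
with $\alpha$ and $\beta$ sparse. A regressor with $\beta_j=0$ does not affect $Y$, but it may still be endogenous. Its 1st stage error $v_j$ is then correlated with $u$ and unrelated to the instruments, and it can be recovered accurately because its equation is sparse. It is therefore a valid control variable, which the oracle throws away. With a few such controls, classical theory says how to use them. With $p$ comparable to $n$ or larger, and no structure on the error covariance, the best linear predictor of $u$ cannot be estimated consistently, and it is unclear how much of the information survives. This paper answers that question.

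\textbf{Related literature:} My starting point is Kelekidou (2025), who studies model selection and oracle efficiency for BRIDGE and adaptive LASSO in this model, both for $p<n$ and for $p>n$. That paper combines a recoverable 1st stage support with unstructured dependence among the errors, and this combination raises the question above. Other work with many endogenous regressors includes Zhu (2013), Fan and Liao (2014), Lin et al.\ (2015), Gold et al.\ (2020) and Belloni et al.\ (2022). The usual efficiency benchmark in sparse IV, as in Belloni et al.\ (2012), is the bound of Chamberlain (1987), which leaves the 1st stage unrestricted.

In fixed dimension, the gain from additional equations is the classical case for three-stage least squares (3SLS); see Zellner and Theil (1962) and Rothenberg and Leenders (1964). Qian and Schmidt (1999) improve IV estimators with variables that are correlated with the error and not with the instruments. Tan et al.\ (2021) treat large regression systems with a sparse precision matrix. For $p$ proportional to $n$, Dicker (2016) proves that ridge regression is minimax over spheres with isotropic regressors. Dobriban and Wager (2018) and, for randomized experiments, Wager et al.\ (2016) analyze ridge regression with isotropic random coefficients. Here the coefficients may be aligned in any way with a covariance matrix that is itself unknown. The formula below involves the eigenvector overlaps of Ledoit and P\'ech\'e (2011). In their covariance estimation problem, equivariance forces an estimator to be spectral. It does not do so here, and the main work is to prove that no other estimator does better. Related questions for spiked matrices have been studied by the replica method (Barbier et al., 2023).

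\textbf{Contribution:} First, I derive an explicit efficiency bound for every limit of $p/n$. It moves from the full information variance at $p/n\to0$ to the variance available from the relevant equations alone at $p/n\to\infty$. The key result is the limit of the Fisher information in a Gaussian model averaged over rotations, which I obtain without evaluating any matrix integral. Second, I characterize when the oracle is efficient. In particular, it remains inefficient when $p$ exceeds $n$ by any fixed factor, unless the dropped regressors are asymptotically exogenous. Third, I give an estimator that attains the bound, with standard errors. It can follow any selection consistent method and does not need normal errors.

\textbf{Structure:} Section 2 sets out the model and defines the effective precision matrix. Section 3 states the bound, and Section 4 gives the estimator. Section 5 discusses computation and a closed form example, and Section 6 concludes. All proofs are in the Appendix.

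\section{Notation \& Setup}

The researcher observes $n$ i.i.d.\ draws of $(Y_i,X_i,Z_i)$, whose distribution may depend on $n$. Split $X_i$ into the relevant regressors $X_{1i}\in\R^k$ and the irrelevant ones $X_{2i}\in\R^p$. Let $Z_{1i}\in\R^q$ be the subvector of instruments that enter the 1st stage of some relevant regressor. The model is
\begin{align*}
\text{1st stage:}\quad& X_{1i}=\alpha_1'Z_{1i}+v_{1i},\qquad X_{2i}=\alpha_2'Z_i+v_{2i},\\
\text{2nd stage:}\quad& Y_i=X_{1i}'\beta_1+X_{2i}'\beta_2+u_i,\qquad \beta_2=0.
\end{align*}
The parameter $\vartheta$ collects $\beta_1$ and the non-zero entries of $\alpha_1$. Put $r=k+1$, $w_i=(u_i,v_{1i}')'\in\R^r$ and $\xi_i=(w_i',v_{2i}')'$, and write
\[
\Var(\xi_i)=\begin{pmatrix}\Omega_n&\Gamma_n'\\ \Gamma_n&\Sigma_n\end{pmatrix}.
\]
The matrices $W$, $V$ and $Z_1$ have rows $w_i'$, $v_{2i}'$ and $Z_{1i}'$, and $K=VV'/n$. Define a probability measure $H_n$ and an $r\times r$ positive semidefinite matrix measure $N_n$ by
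\[
\int\phi\,dH_n=p^{-1}\tr\phi(\Sigma_n),\qquad
\int\phi\,dN_n=\Gamma_n'\Sigma_n^{-1}\phi(\Sigma_n)\Gamma_n .
\]
Thus $H_n$ is the spectrum of $\Sigma_n$, and $N_n$ records how much of the variance of $w_i$ is explained by each principal component of $v_{2i}$.

I write $\norm{\cdot}$ for the Euclidean or spectral norm, $\norm{\cdot}_F$ for the Frobenius norm, and $\preceq$ for the positive semidefinite order. The constant $C$ does not depend on $n$ and may change between lines.

\subsubsection*{Assumptions}
\begin{enumerate}
\item[\textbf{A.1}] $Z_i$ and $\xi_i$ are independent and have mean zero. The numbers $k$ and $q$, the zero pattern of $\alpha_1$, and the nonsingular matrix $Q=\E[Z_{1i}Z_{1i}']$ are fixed. The parameter $\vartheta=\vartheta_n$ converges to a limit at which $\alpha_1$ has rank $k$.
\item[\textbf{A.2}] The eigenvalues of $\Var(\xi_i)$ lie in $[1/C,C]$.
\item[\textbf{A.3}] $p/n\to c\in[0,\infty]$ and $\Omega_n\to\Omega$. Also, $H_n\to H$ and $N_n\to N$ weakly.
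\end{enumerate}

(A.1) gives homoskedasticity and strong identification. (A.2) places no sparsity or other pattern on the error covariance. (A.3) only names the limits, since under (A.2) every sequence has a subsequence that satisfies it. Let $\Omega_\perp=\Omega-N(\R)$, the limiting variance of $w_i$ after projection on $v_{2i}$. By (A.2), $\Omega_\perp\succeq I/C$.

\subsection*{The Effective Precision Matrix}

For $c<\infty$, let $F$ be the Marchenko--Pastur law that describes the spectrum of $K$. I use the following facts from Silverstein and Bai (1995) and Silverstein and Choi (1995); for $c=0$ they are immediate. The law $F$ has compact support in $[0,\infty)$ and an atom of size $(1-c)_+$ at zero. For $z$ in the upper half plane, $m(z)=\int(x-z)^{-1}dF(x)$ is the unique solution in the upper half plane of
\begin{equation}\label{eq:mp}
z=-\frac1m+c\int\frac{t}{1+tm}\,dH(t).
\end{equation}
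The function $m$ extends continuously to $(0,\infty)$, where $F$ has density $\Imag m(x)/\pi$.

Define
\begin{equation}\label{eq:J}
M(x)=\Omega_\perp+\int\frac{dN(t)}{|1+t\,m(x)|^2},\qquad J=\int M(x)^{-1}dF(x).
\end{equation}
The first formula applies where $x>0$ and $\Imag m(x)>0$. Elsewhere, including at zero, set $M(x)=\Omega_\perp$. For $c=\infty$, set $J=\Omega^{-1}$. I call $J$ the effective precision matrix. The matrix $M(x)$ is the variance of the data $W$ along eigenvectors of $K$ with eigenvalue near $x$, so $J$ is the average precision achieved by weighting these directions optimally.

Finally, let $h=(h_\beta,h_\alpha)$ be a direction for $\vartheta$, where $h_\alpha$ is a $q\times k$ matrix with the zero pattern of $\alpha_1$. For a symmetric $r\times r$ matrix $L$, define the symmetric matrix $\I(L)$ by
\[
\Pi(h)=[\,\alpha_1h_\beta,\ h_\alpha\,]\in\R^{q\times r},\qquad
h'\I(L)h=\tr\{\Pi(h)'Q\,\Pi(h)L\},
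\]
with $\alpha_1$ at its limit. It is positive definite whenever $L$ is. The asymptotic variance of 3SLS applied to the $k+1$ relevant equations is $\I(\Omega^{-1})^{-1}$.

\section{The Efficiency Bound for any $p/n$}

An efficiency bound must specify what the researcher does not know. Conditions such as (A.2), or the joint sub-Gaussian condition of Kelekidou (2025), are unchanged when $v_{2i}$ is replaced by $Ov_{2i}$ for an orthogonal matrix $O$. A guarantee that is uniform under such conditions must therefore cover all of these rotations. I take $O$ to be the only high-dimensional unknown.

Starting from a given sequence of models, let $P_{h,O}$ be the model with parameter $\vartheta_h=\vartheta+h/\sqrt n$ and errors
\[
\bigl(u_i-v_{1i}'h_\beta/\sqrt n,\ \ v_{1i},\ \ Ov_{2i}\bigr).
\]
The adjustment to $u_i$ holds the reduced form errors fixed. Below, $dO$ is the uniform (Haar) distribution on the $p\times p$ orthogonal matrices.

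\subsubsection*{Assumptions}
\begin{enumerate}
\item[\textbf{B.1}] $\xi_i$ is normally distributed.
\end{enumerate}

(B.1) is used only in this section. A lower bound for normal errors also holds for every larger class that contains them. The first result identifies how much information about the location of $W$ is available when $O$ is unknown.

\begin{theorem}\label{thm:fisher}
Assume (A.2), (A.3) and (B.1). Draw $O$ from $dO$ independently of the errors. Let $g\in\R^{n\times r}$ be the gradient with respect to $W$ of the log conditional density of $W$ given $VO'$. Then
\[
J_n:=n^{-1}\E[g'g]\longrightarrow J .
\]
\end{theorem}

The conditional density is an integral over the orthogonal group, with no usable closed form. The proof rests on the observation that $W$ and $VO'$ share only $O(n)$ units of mutual information. After a small change of the noise level, the log density must therefore be insensitive to the $np$ entries of $VO'$. By symmetry it is then nearly unchanged when $W$ is rotated among eigenvectors of $K$ with nearby eigenvalues, and this determines the score.

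\begin{theorem}\label{thm:bound}
Assume (A.1--A.3) and (B.1). For every vector $a$ and every sequence of estimators $\hat\psi_n$,
\[
\lim_{R\to\infty}\liminf_{n\to\infty}\ \sup_{\norm h\le R}\ \int \E_{h,O}\Bigl[\min\bigl\{n(\hat\psi_n-a'\vartheta_h)^2,\,R\bigr\}\Bigr]\,dO\ \ge\ a'\I(J)^{-1}a .
\]
In particular, the inequality holds with the supremum over $O$ in place of the average.
\end{theorem}

The estimator in Theorem \ref{thm:bound} may use both supports, the value of $\alpha_2$, and the unrotated matrix $\Var(\xi_i)$. The next section shows that this knowledge is not needed to reach the bound.

An estimator with the oracle property is asymptotically equivalent to a function of $(Y_i,X_{1i},Z_i)_{i\le n}$. For such functions the corresponding bound is $\I(\Omega^{-1})^{-1}$. The leading example is oracle two-stage least squares (2SLS), with variance $\sigma_u^2(\alpha_1'Q\alpha_1)^{-1}$, where $\sigma_u^2=\Omega_{11}$.\footnote{Kelekidou (2025) states the oracle variance with $\Var(u_i+v_{1i}'\beta_1)$ in place of $\sigma_u^2$. That expression treats the fitted 1st stage as known. With one relevant regressor and a least squares 1st stage on the correct instruments, the oracle plug-in estimator is exactly 2SLS.}

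\begin{proposition}\label{prop:oracle}
Assume (A.1--A.3), and let $\sigma_*^2=(J^{-1})_{11}$.
\begin{enumerate}[i)]
\item $\Omega^{-1}\preceq J\preceq\Omega_\perp^{-1}$, and $J=\Omega_\perp^{-1}$ if $c=0$. If $c<\infty$, then $a'Ja=a'\Omega^{-1}a$ if and only if $N(\R)\Omega^{-1}a=0$.
\item The $\beta_1$ block of $\I(J)^{-1}$ is at most $\sigma_*^2(\alpha_1'Q\alpha_1)^{-1}$. Equality holds if $\alpha_1$ has no zero restrictions, which is always the case when $k=1$.
\item $\sigma_*^2\le\sigma_u^2$, with equality if and only if $c=\infty$ or $\norm{\Cov(v_{2i},u_i)}\to0$.
\end{enumerate}
\end{proposition}

The information in the irrelevant regressors thus survives past $p=n$ and vanishes only as $p/n\to\infty$. This does not conflict with Chamberlain's bound, because the gain comes from the zeros in the 1st stage.

\section{Efficient Estimation}

Select variables in both stages, for instance by BRIDGE or adaptive LASSO. Refit each 1st stage equation by least squares on its selected instruments, and refit the 2nd stage by 2SLS. This gives a preliminary estimate $\tilde\vartheta$ and residual matrices $\tilde W$ and $\hat V$. Put $\hat K=\hat V\hat V'/n$, $\nu=1/\log n$, and
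\[
\mathcal B_n=\{2^j:\ j\in\mathbb Z,\ 1/\log n\le2^j\le\log n\}\cup\{\infty\},\qquad
\phi_b(x)=\frac b{x+b},\qquad\phi_\infty=1 .
\]
Then $\phi_b(\hat K)\tilde W$ is the residual from a ridge regression of $\tilde W$ on $\hat V$ with penalty $b$.

Let $\hat\Phi$ place the matrices $\phi_b(\hat K)\tilde W$, $b\in\mathcal B_n$, side by side. Let $\hat T$ stack the matrices $n^{-1}\tr\{\phi_b(\hat K)\}I_r$ vertically. Define
\begin{equation}\label{eq:weights}
\hat A=(\hat\Phi'\hat\Phi/n+\nu I)^{-1}\hat T,\qquad \hat J=\hat T'\hat A,\qquad \hat U=\hat\Phi\hat A .
\end{equation}
With $\tilde\Pi$ denoting $\Pi$ evaluated at $\tilde\vartheta$, the estimator is
\begin{equation}\label{eq:est}
\hat\vartheta=\tilde\vartheta+\argmin_h\Bigl[\tr\{\tilde\Pi(h)'Z_1'Z_1\tilde\Pi(h)\hat J\}-2\tr\{\tilde\Pi(h)'Z_1'\hat U\}\Bigr].
\end{equation}
Let $\hat\I$ be $\I(\hat J)$ evaluated at $\tilde\vartheta$ and $Z_1'Z_1/n$. The weights \eqref{eq:weights} fit the score by least squares, as in Newey (1988) and Hyv\"arinen (2005). Kelly et al.\ (2023) combine several ridge penalties in a similar way for portfolio choice.

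\subsubsection*{Assumptions}
\begin{enumerate}
\item[\textbf{C.1}] $Z_i$ has sub-Gaussian norm at most $C$, and $\E[Z_iZ_i']\succeq I/C$. Each row and each column of $\alpha_2$ has at most $C$ non-zero entries.
\item[\textbf{C.2}] The supports in both stages are selected correctly with probability converging to 1.
\item[\textbf{C.3}] (a) $\E(a'\xi_i)^4\le C$ for all unit vectors $a$. (b) $\Var(\xi_i'L\xi_i)\le C\norm L_F^2$ for all symmetric matrices $L$.
\item[\textbf{C.4}] One of the following holds. (a) Partial orthogonality: $c<\infty$, and $Z_{1i}$ is independent of the vector of instruments that enter $X_{2i}$. (b) Generic orientation: $0<c<\infty$, and $v_{2i}$ is replaced by $Ov_{2i}$, where $O$ is drawn once from $dO$, independently of everything else.
\end{enumerate}

The sparsity in (C.1) follows if the non-zero 1st stage coefficients are bounded away from zero and $\Var(\E[X_i|Z_i])$ has bounded eigenvalues. (C.2) is the input from the selection step. For example, suppose that all non-zero coefficients are bounded away from zero, the errors are sub-Gaussian, the eigenvalues of $\Var(\E[X_i|Z_i])$ lie in $[1/C,C]$, and the logarithm of the number of instruments is $o(n)$. Then thresholding a LASSO in each stage gives (C.2), by the error bounds of Bickel et al.\ (2009). These conditions are unaffected by $O$ and by bounded $h$. (C.3.b) implies (C.3.a). It holds for linear transformations of independent standardized variables with bounded fourth moments. (C.4.a) is an independence version of the partial orthogonality condition in Kelekidou (2025). (C.4.b) allows the instruments of the two groups to be dependent or shared.

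\begin{theorem}\label{thm:attain}
Assume (A.1--A.3), (C.1), (C.2), (C.3.a) and (C.4).
\begin{enumerate}[i)]
\item $\hat J\succeq\Omega^{-1}-o_p(1)I$. For $a\neq0$, Wald intervals for $a'\vartheta$ with standard error $(a'\hat\I^{-1}a/n)^{1/2}$ have at least their nominal coverage asymptotically.
\item If (C.3.b) also holds, then $\hat J\xrightarrow{p}J$ and
\[
\sqrt n(\hat\vartheta-\vartheta)\xrightarrow{d}\mathcal N\bigl(0,\I(J)^{-1}\bigr).
\]
\end{enumerate}
If $c=\infty$, the conclusion of (ii) holds without (C.3.b) and (C.4) when $\mathcal B_n$ is replaced by $\{\infty\}$.
\end{theorem}

The theorem covers triangular arrays, so it applies along $P_{h_n,O_n}$ for any bounded $h_n$. Under (C.4.a), or when $c=\infty$, the sequence $O_n$ is arbitrary. Hence $a'\I(J)^{-1}a$ is the exact local minimax risk, in the worst case over $O$ as well as on average. Under (C.4.b), the averaged bound is attained. The proof also shows that the limit in (ii) then holds for all $O$ outside sets of vanishing Haar measure. Part (i) says that, even when (C.3.b) fails, the intervals are valid and asymptotically no longer than those of 3SLS on the relevant equations.

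Under (C.4.a), the total number of relevant regressors may also grow, with $X_{1i}$ a fixed block of interest. Suppose that $\beta_2$ has $k_2=O(n^{1/2-\kappa})$ non-zero entries for some $\kappa>0$, and that the regressors have bounded variances. Suppose also that $\tilde\beta_2$ has the correct support with probability converging to 1, that $\norm{\tilde\beta_2-\beta_2}=O_p(\sqrt{k_2/n})$, and that $\tilde\vartheta$ is $\sqrt n$-consistent. Then Theorems \ref{thm:bound} and \ref{thm:attain} continue to hold, with $Y_i-X_{2i}'\tilde\beta_2$ used in place of $Y_i$ in the estimator.

\section{Computation}

\subsubsection*{Algorithm and Standard Errors}

After selection, one eigendecomposition of $\hat K$ gives all the ridge residuals and traces. Equation \eqref{eq:weights} is a linear system of dimension $r|\mathcal B_n|=O(\log\log n)$, and \eqref{eq:est} is a weighted least squares problem. The standard errors are the square roots of the diagonal of $\hat\I^{-1}/n$. None of $H$, $N$ and $\Sigma_n$ has to be estimated.

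\subsubsection*{Numerical Values of the Bound}

Let $\Sigma_n=I$ and $u_i=\gamma'v_{1i}+e_i$, where $v_{1i}$ is uncorrelated with $(e_i,v_{2i})$. Let $\rho\in(0,1)$ be the population $R^2$ of $e_i$ on $v_{2i}$, and let $0<c<\infty$. Equation \eqref{eq:mp} is then quadratic and gives $|1+m(x)|^2=c/x$ wherever $\Imag m(x)>0$. In the coordinates $(e_i,v_{1i})$, the matrix $M(x)$ is block diagonal with first entry $(1-\rho+\rho x/c)\Var(e_i)$. Therefore
\[
\sigma_*^2=\Var(\gamma'v_{1i})+\omega\Var(e_i),\qquad \frac1\omega=\frac c\rho\; m\Bigl(-\frac{c(1-\rho)}\rho\Bigr).
\]
Using \eqref{eq:mp} again,
\[
\omega=\frac{c-\rho+\sqrt{(c-\rho)^2+4c\rho(1-\rho)}}{2c}.
\]
Oracle 2SLS has $1$ in place of $\omega$. Table \ref{tab} evaluates the formula. With $p=n$ and $\rho=0.8$, about half of the variance due to $e_i$ can be removed.

\begin{table}[ht]
\centering
\caption{The variance factor $\omega$}\label{tab}
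\begin{tabular}{lccccccc}
\toprule
& $c=0$ & $0.1$ & $0.5$ & $1$ & $2$ & $10$ & $\infty$\\
\midrule
$\rho=0.50$ & 0.50 & 0.55 & 0.71 & 0.81 & 0.89 & 0.98 & 1\\
$\rho=0.80$ & 0.20 & 0.22 & 0.34 & 0.51 & 0.71 & 0.94 & 1\\
$\rho=0.95$ & 0.05 & 0.06 & 0.10 & 0.24 & 0.57 & 0.91 & 1\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

A regressor that is irrelevant for the outcome can still be useful for estimation. When the 1st stage is sparse and the error covariance is unstructured, the efficient variance is $\I(J)^{-1}$, and one linear update after selection attains it. The analysis assumes errors that are independent of the instruments, a parameter of interest of fixed dimension, and supports that can be recovered. If the 1st stage coefficients may be arbitrarily close to zero, the gain need not be uniform. If the error covariance has known structure that singles out the coordinate axes, a larger gain may be possible.

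\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Barbier, J., Camilli, F., Mondelli, M. and S\'aenz, M. (2023). Fundamental limits in structured principal component analysis and how to reach them. \emph{PNAS} 120.

Barbier, J. and Macris, N. (2019). The adaptive interpolation method: a simple scheme to prove replica formulas in Bayesian inference. \emph{Probab. Theory Related Fields} 174.

Bellec, P. and Zhang, C.-H. (2021). Second-order Stein: SURE for SURE and other applications in high-dimensional inference. \emph{Ann. Statist.} 49.

Belloni, A., Chen, D., Chernozhukov, V. and Hansen, C. (2012). Sparse models and methods for optimal instruments with an application to eminent domain. \emph{Econometrica} 80.

Belloni, A., Hansen, C. and Newey, W. (2022). High-dimensional linear models with many endogenous variables. \emph{J. Econometrics} 228.

Bickel, P., Ritov, Y. and Tsybakov, A. (2009). Simultaneous analysis of Lasso and Dantzig selector. \emph{Ann. Statist.} 37.

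Bourgade, P. and Yau, H.-T. (2017). The eigenvector moment flow and local quantum unique ergodicity. \emph{Comm. Math. Phys.} 350.

Chamberlain, G. (1987). Asymptotic efficiency in estimation with conditional moment restrictions. \emph{J. Econometrics} 34.

Dicker, L. (2016). Ridge regression and asymptotic minimax estimation over spheres of growing dimension. \emph{Bernoulli} 22.

Dobriban, E. and Wager, S. (2018). High-dimensional asymptotics of prediction: ridge regression and classification. \emph{Ann. Statist.} 46.

Fan, J. and Liao, Y. (2014). Endogeneity in high dimensions. \emph{Ann. Statist.} 42.

Gill, R. and Levit, B. (1995). Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli} 1.

Gold, D., Lederer, J. and Tao, J. (2020). Inference for high-dimensional instrumental variables regression. \emph{J. Econometrics} 217.

Hyv\"arinen, A. (2005). Estimation of non-normalized statistical models by score matching. \emph{J. Mach. Learn. Res.} 6.

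Kelekidou, E. (2025). High-dimensional penalized linear IV estimation \& inference using BRIDGE and adaptive LASSO. arXiv preprint.

Kelly, B., Malamud, S., Pourmohammadi, M. and Trojani, F. (2023). Universal portfolio shrinkage. NBER working paper.

Ledoit, O. and P\'ech\'e, S. (2011). Eigenvectors of some large sample covariance matrix ensembles. \emph{Probab. Theory Related Fields} 151.

Lin, W., Feng, R. and Li, H. (2015). Regularization methods for high-dimensional instrumental variables regression with an application to genetical genomics. \emph{J. Amer. Statist. Assoc.} 110.

Meckes, E. (2019). \emph{The Random Matrix Theory of the Classical Compact Groups}. Cambridge University Press.

Newey, W. (1988). Adaptive estimation of regression models via moment restrictions. \emph{J. Econometrics} 38.

Qian, H. and Schmidt, P. (1999). Improved instrumental variables and generalized method of moments estimators. \emph{J. Econometrics} 91.

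Rothenberg, T. and Leenders, C. (1964). Efficient estimation of simultaneous equation systems. \emph{Econometrica} 32.

Silverstein, J. and Bai, Z. (1995). On the empirical distribution of eigenvalues of a class of large dimensional random matrices. \emph{J. Multivariate Anal.} 54.

Silverstein, J. and Choi, S.-I. (1995). Analysis of the limiting spectral distribution of large dimensional random matrices. \emph{J. Multivariate Anal.} 54.

Stam, A. (1959). Some inequalities satisfied by the quantities of information of Fisher and Shannon. \emph{Information and Control} 2.

Tan, L., Chiong, K. and Moon, H. (2021). Estimation of high-dimensional seemingly unrelated regression models. \emph{Econometric Reviews} 40.

Wager, S., Du, W., Taylor, J. and Tibshirani, R. (2016). High-dimensional regression adjustments in randomized experiments. \emph{PNAS} 113.

Zellner, A. and Theil, H. (1962). Three-stage least squares: simultaneous estimation of simultaneous equations. \emph{Econometrica} 30.

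Zhu, Y. (2013). Sparse linear models and two-stage estimation in high-dimensional settings with possibly many endogenous regressors. arXiv:1309.4193.
\par}

\newpage
\section*{Appendices}

The symbols $\tO$ and $\tO_p$ hide fixed powers of $\log n$. Let $\mathcal F$ be the set of finite sums $f=\sum_b\phi_b\,a_b$ with $a_b\in\R^r$ and $b\in\bigcup_n\mathcal B_n$.

\begin{lemma}\label{lem:J}
Let $c<\infty$.
\begin{enumerate}[i)]
\item There is a compactly supported positive semidefinite matrix measure $\mu$ on $[0,\infty)$, of total mass $\Omega$, such that
\begin{equation}\label{eq:mu}
\int\frac{d\mu(x)}{x-z}=m(z)\,\Omega-m(z)^2\int\frac{t\,dN(t)}{1+t\,m(z)} .
\end{equation}
On a set $\mathcal X$ with $F(\mathcal X)=1$, it satisfies $d\mu=M\,dF$.
\item For every $a\in\R^r$,
\begin{equation}\label{eq:var}
a'Ja=\sup_f\Bigl\{2\int a'f\,dF-\int f'(d\mu)f\Bigr\},
\end{equation}
where the supremum may be taken over all continuous $f:[0,\infty)\to\R^r$ or over $\mathcal F$.
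\item Among limits allowed by (A.2), $J$ is continuous in $(c,H,N,\Omega)$, with the weak topology on measures.
\end{enumerate}
\end{lemma}

\noindent\textbf{Proof:} (i) Call the right side of \eqref{eq:mu} $\mathcal S(z)$. It equals $m\Omega_\perp+\int m(1+tm)^{-1}dN$, so
\[
\Imag\mathcal S=(\Imag m)\Bigl(\Omega_\perp+\int|1+tm|^{-2}dN\Bigr)\succeq0 .
\]
The function $\mathcal S$ extends analytically, with real values, to the negative axis and to all large real $z$. Also $-z\mathcal S(z)\to\Omega$ at infinity. Hence it is the Stieltjes transform of a measure as stated. On the open set $\{x>0:\Imag m(x)>0\}$ it has continuous boundary values, and Stieltjes inversion gives $d\mu=M\,dF$ there. Finally, $\mu(\{0\})=\lim_{b\downarrow0}b\,\mathcal S(-b)=(1-c)_+\Omega_\perp$. Take $\mathcal X$ to be that open set together with zero.

(ii) Since $\mu\succeq M\,dF$ and $2a'f-f'Mf\le a'M^{-1}a$, the supremum is at most $a'Ja$. The bounded function $M^{-1}a\,1_{\mathcal X}$ gives equality, and continuous functions approximate it in $L^2(F+\tr\mu)$. If a compactly supported signed measure on $[0,\infty)$ integrates every $\phi_{2^j}$ to zero, its Stieltjes transform has zeros accumulating at infinity, where it is analytic. The measure is then zero. Hence $\mathcal F$ is uniformly dense in the continuous functions on any compact interval.

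(iii) Take a convergent sequence of parameters, indexed by $j$. Fix $x>0$ with $\Imag m(x)>0$. The right side of \eqref{eq:mp} is a nonconstant analytic function of $m$ on the upper half plane and takes the value $x$ at $m(x)$. The corresponding functions for index $j$ converge to it locally uniformly. Fix a sufficiently small closed disc around $m(x)$. By Rouch\'e's theorem, for large $j$ and small $y>0$, the $j$th equation with $z=x+iy$ has a root in this disc. By uniqueness, the root is $m_j(x+iy)$. Letting $y\downarrow0$ shows that $m_j(x)\to m(x)$.

Thus $M_j\to M$ almost everywhere under $F$. The atoms at zero converge, and the densities converge wherever the limiting density is positive. By Scheff\'e's lemma, $F_j\to F$ in total variation. Since $M_j^{-1}\preceq CI$, it follows that $J_j\to J$. \qed

\begin{lemma}\label{lem:rmt}
Assume (A.2), (A.3), (C.3) and $c<\infty$. Let $F_n$ and $\mu_n$ be defined as $F$ and $\mu$ are, from $(p/n,H_n,N_n,\Omega_n)$. Uniformly over $\phi=\phi_b\phi_{b'}$ with $b,b'\in\mathcal B_n$,
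\[
\E\Bigl|\frac{\tr\phi(K)}n-\int\phi\,dF_n\Bigr|+\E\Bigl\lVert\frac{W'\phi(K)W}n-\int\phi\,d\mu_n\Bigr\rVert=\tO(n^{-1/4}).
\]
Moreover, $F_n\to F$ and $\mu_n\to\mu$ weakly. For every bounded continuous $\phi$, $n^{-1}\tr\phi(K)\xrightarrow{p}\int\phi\,dF$ and $n^{-1}W'\phi(K)W\xrightarrow{p}\int\phi\,d\mu$.
\end{lemma}

\noindent\textbf{Proof:} This is a standard leave-one-out calculation. Write $v_i$ for $v_{2i}$. Let $1/\log n\le b\le2\log n$ and $G=(K+bI)^{-1}$. For a unit vector $a$, let $y_i=a'\xi_i$ and $\gamma=\E[v_iy_i]$. The ridge coefficient of $y$ on $V$ is $\theta=V'Gy/n$. A subscript $-i$ denotes deletion of observation $i$, keeping the divisor $n$. Put
\[
R_i=(V_{-i}'V_{-i}/n+bI)^{-1},\qquad e_i=y_i-v_i'\theta_{-i}.
\]
Block inversion and the Sherman--Morrison formula give
\begin{equation}\label{eq:loo}
\begin{aligned}
G_{ii}^{-1}&=b(1+v_i'R_iv_i/n), & (Gy)_i&=G_{ii}e_i,\\
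\theta-\theta_{-i}&=bG_{ii}R_iv_ie_i/n,\qquad & y'Gy-y_{-i}'G_{-i}y_{-i}&=G_{ii}e_i^2 .
\end{aligned}
\end{equation}
The vector $\theta_{-i}$ is independent of $\xi_i$ and has norm at most $\norm{y_{-i}}/\sqrt{nb}$. So (C.3.a) gives $\E e_i^4=\tO(1)$ and $\E\norm{\theta-\theta_{-i}}=\tO(n^{-1/2})$.

Deleting one more observation changes $\tr(\Sigma_nR_i)$ by at most $C/b$. The Efron--Stein inequality and (C.3.b) therefore give $\Var(v_i'R_iv_i/n)=\tO(1/n)$, and hence $\Var(G_{ii})=\tO(1/n)$. Put $\bar m=\E G_{11}$. Take expectations in $\theta=n^{-1}\sum_iv_iG_{ii}e_i$, test against unit vectors, and apply H\"older's inequality. This gives $\E\theta=\bar m(\gamma-\Sigma_n\E\theta)+\tO(n^{-1/2})$ in Euclidean norm. In the same way,
\begin{equation}\label{eq:quad}
n^{-1}\E[y'Gy]=\E[y_1G_{11}e_1]=\bar m\,\E y_1^2-\bar m^2\gamma'(I+\bar m\Sigma_n)^{-1}\gamma+\tO(n^{-1/2}).
\end{equation}
By the last identity in \eqref{eq:loo} and Efron--Stein, $\Var(y'Gy/n)=\tO(1/n)$.

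Sum \eqref{eq:quad} over the columns $y$ of $V$ and use $\tr(KG)=n-b\tr G$. The result is
\[
1=b\bar m+\frac pn\int\frac{t\bar m}{1+t\bar m}\,dH_n(t)+\tO(n^{-1/2}).
\]
Without the remainder, this is \eqref{eq:mp} for $F_n$ at $z=-b$. Its right side increases in $\bar m\ge0$ with slope at least $b$. Hence $\bar m=\int(x+b)^{-1}dF_n+\tO(n^{-1/2})$. Comparing \eqref{eq:quad} with \eqref{eq:mu} proves the stated bound for $\phi(x)=(x+b)^{-1}$, at the rate $\tO(n^{-1/2})$.

The constant function is covered by Chebyshev's inequality. Products with $b\ne b'$ follow by partial fractions. Squares follow from a difference quotient in $b$ with step $n^{-1/4}$. Finally, the same monotone equation shows that the transforms of $F_n$ and $\mu_n$ converge at every $z<0$. The total masses converge too, so the continuity theorem for Stieltjes transforms gives the remaining claims. \qed

\bigskip
\noindent\textbf{Proof of Theorem \ref{thm:fisher}}

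In this proof $V$ denotes the rotated matrix. The pair $(W,K)$ does not depend on $O$. Let $\ell(W,V)$ be the log conditional density of $W$ given $V$, so that $g=\nabla_W\ell$, and put $D=\nabla_V\ell$. Fix a unit vector $a\in\R^r$.

\medskip\noindent\emph{Step 1: Integration by parts.}
Write $W=VO\Sigma_n^{-1}\Gamma_n+\eta$. The matrix $\eta$ is independent of $(V,O)$ and has i.i.d.\ normal rows with variance $\Omega_{\perp n}=\Omega_n-\Gamma_n'\Sigma_n^{-1}\Gamma_n$. Given $V$, the law of $W$ is thus a normal location mixture with bounded locations. It follows that
\[
g=-\E[\eta\,|\,W,V]\,\Omega_{\perp n}^{-1},\qquad \nabla^2_W\ell\succeq-CI,
\]
and integration by parts in $W$ produces no boundary terms. For any orthogonal projection $P$ on $\R^n$ that is a function of $V$,
\begin{equation}\label{eq:three}
\E\norm g_F^4\le Cn^2,\qquad
\E[\norm{Pg}_F^2\,|\,V]\le C\tr P,\qquad
\E\norm{W'Pg+(\tr P)I_r}_F^2\le Cn .
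\end{equation}
The first two bounds follow from Jensen's inequality. For the third, let $\mathcal L$ be the linear map on $\R^{n\times r}$ that applies $P$ to column $j$, places the result in column $l$, and sets the other columns to zero. The $(j,l)$ entry of the matrix in question is $\tau=\langle\mathcal LW,g\rangle+\tr\mathcal L$. Two integrations by parts give a second-order Stein identity (compare Bellec and Zhang, 2021):
\[
\E[\tau^2|V]=-\E[\langle\mathcal LW,\nabla_W\tau\rangle|V]
=\tr\mathcal L^2-\E\bigl[\langle\mathcal LW,(\nabla_W^2\ell)\mathcal LW\rangle\,\big|\,V\bigr].
\]
This is at most $n+C\,\E[\norm W_F^2|V]$, which proves \eqref{eq:three}.

For $f=\sum_b\phi_ba_b\in\mathcal F$, expand the nonnegative quantity $\E\norm{ga+\sum_b\phi_b(K)Wa_b}^2$ and integrate the cross term by parts. This gives
\[
a'J_na\ge\frac2n\sum_ba'a_b\,\E\tr\phi_b(K)-\frac1n\E\Bigl\lVert\sum_b\phi_b(K)Wa_b\Bigr\rVert^2 .
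\]
Normal errors satisfy (C.3). Lemmas \ref{lem:J} and \ref{lem:rmt} therefore give $\liminf a'J_na\ge a'Ja$ when $c<\infty$. When $c=\infty$, take the constant $f=\Omega^{-1}a$. The remaining steps prove the reverse inequality.

\medskip\noindent\emph{Step 2: A noise level at which $D$ is small.}
The use of a small perturbation is in the spirit of Bourgade and Yau (2017) and Barbier and Macris (2019). Fix $\delta>0$ below half of the lower eigenvalue bound in (A.2). Let $(W,V^\delta)$ follow the rotated model with $\Sigma_n-\delta I$ in place of $\Sigma_n$, and with $\Omega_n$ and $\Gamma_n$ unchanged. For $0\le t\le\delta$, obtain $V^t$ by adding to $V^\delta$ an independent matrix Brownian motion run for time $\delta-t$. Then $(W,V^t)$ follows the rotated model with $\Sigma_n-tI$, and $t=0$ is the original model. Let $g^t$ and $D^t$ be the corresponding gradients.

De Bruijn's identity (Stam, 1959) says that the derivative of entropy along the heat flow is half the Fisher information. Apply it to $V^t$, and to $V^t$ given $W$. The marginal score is the conditional expectation of the conditional score, and their difference is $D^t$. Hence the mutual information satisfies
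\[
\frac d{dt}\mathrm{MI}(W;V^t)=\tfrac12\E\norm{D^t}_F^2 .
\]
Because $W$ is independent of $O$,
\[
0\le\mathrm{MI}(W;V^t)\le\mathrm{MI}(W;V^\delta\,|\,O)
=\frac n2\log\frac{\det\Omega_n}{\det\{\Omega_n-\Gamma_n'(\Sigma_n-\delta I)^{-1}\Gamma_n\}}\le Cn .
\]
So there is $t_n\in[0,\delta]$ with
\begin{equation}\label{eq:D}
\E\norm{D^{t_n}}_F^2\le Cn/\delta .
\end{equation}
The matrix $V^0$ is $V^{t_n}$ plus independent noise. Therefore $g^0=\E[g^{t_n}|W,V^0]$, and $\E\norm{g^0a}^2\le\E\norm{g^{t_n}a}^2$.

Pass to a subsequence along which $a'J_na$ tends to its upper limit and $t_n\to t$. The model at $t_n$ satisfies (A.2) and (A.3), with constants that do not depend on $\delta$. Call its effective precision matrix $J^t$. Steps 3 to 5 take place in this model, and I drop the superscript from the other symbols.

\medskip\noindent\emph{Step 3: Invariance.}
For orthogonal matrices $O_1$ and $O_2$ of sizes $n$ and $p$, we have $\ell(O_1W,O_1VO_2)=\ell(W,V)$. Differentiating at the identity shows that
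\[
gW'+DV'\quad\text{and}\quad V'D\quad\text{are symmetric.}
\]
Write the singular value decomposition as $V=\sum_{i\le n}s_ix_iy_i'$, where the $x_i$ form an orthonormal basis of $\R^n$. If $p<n$, set $s_i=0$ and $y_i=0$ for $i>p$. Put $d_{ij}=x_i'Dy_j$, so that $\sum_{i,j}d_{ij}^2\le\norm D_F^2$. The second symmetry says that $s_id_{ij}=s_jd_{ji}$. The first then gives
\[
x_i'(gW'-Wg')x_j=s_id_{ji}-s_jd_{ij}=(s_i-s_j)(d_{ij}+d_{ji}).
\]

Fix $\epsilon\in(0,1)$ and cut the real line into cells $B$ of length $\epsilon$. The offset of this grid may depend on $V$. Let $P_B$ be the spectral projection of $K^{1/2}$ on $B$, and let $n_B=\tr P_B$. Within a cell, $|s_i-s_j|\le\epsilon\sqrt n$. Hence
\[
\sum_B\norm{P_B(gW'-Wg')P_B}_F^2\le4\epsilon^2n\norm D_F^2 .
\]
Let $g_B^\perp$ be the residual from projecting the columns of $P_Bg$ on the columns of $P_BW$. Multiplying $P_B(gW'-Wg')P_B$ on the left by this residual projection leaves $g_B^\perp W'P_B$. Therefore
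\begin{equation}\label{eq:tangent}
\sum_B\lambda_{\min}(W'P_BW)\,\norm{g_B^\perp}_F^2\le4\epsilon^2n\norm D_F^2 .
\end{equation}

\medskip\noindent\emph{Step 4: The variance within cells.}
Bernstein's inequality and a net of the unit sphere in $\R^n$ give $\norm{VV'-\E VV'}\le C(\sqrt{np}+n)$ with probability converging to 1. Here $\E VV'$ is a multiple of the identity, of order $p$. On this event the spectrum of $K^{1/2}$ lies in an interval of length $C$, so at most $C/\epsilon$ cells are occupied.

Call a cell heavy if $n_B\ge\epsilon^{3/2}n$. On the same event, the other cells together contain at most $C\epsilon^{1/2}n$ eigenvalues. I claim that the grid can be chosen so that, with probability converging to 1,
\begin{equation}\label{eq:heavy}
\min_{B\text{ heavy}}\frac{\lambda_{\min}(W'P_BW)}{n_B}\ge\frac1C,\qquad
\sum_{B\text{ heavy}}\frac{n_B^2}n\,a'(W'P_BW)^{-1}a\le a'J^ta+o(1).
\end{equation}

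If $c<\infty$, use the cells $[j\epsilon,(j+1)\epsilon)$ for $j\ge0$, and let $B^2$ be the image of $B$ under squaring. The law $F$ has no atoms in $(0,\infty)$, so Lemma \ref{lem:rmt} gives $n_B/n\xrightarrow{p}F(B^2)$. Approximate the indicator of $B^2$ from below by continuous functions and use $\mu\succeq M\,dF$. This gives
\[
n^{-1}W'P_BW\succeq\int_{B^2}M\,dF-o_p(1)I .
\]
Since $M\succeq I/C$, the first part of \eqref{eq:heavy} follows. The second follows from Jensen's inequality for the convex map $M\mapsto a'M^{-1}a$.

If $c=\infty$, regress the rows of the unrotated matrix on $w_i$ in the population, and call the residual matrix $\Xi$. It is independent of $W$. Expanding $VV'$ gives $\norm{VV'-\Xi\Xi'}=O_p(n)$, because $W$ and $\Xi\Gamma_n$ have norms $O_p(\sqrt n)$. Put $K_0=\Xi\Xi'/n$ and $\zeta=(n/p)^{1/4}\to0$. Since $K\succeq p/(Cn)\,I$ with probability converging to 1,
\[
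\norm{K^{1/2}-K_0^{1/2}}\le\norm{K-K_0}/\lambda_{\min}(K)^{1/2}=O_p(\zeta^2).
\]
By averaging over offsets, the grid can be placed so that at most $4\zeta n/\epsilon$ eigenvalues of $K^{1/2}$ lie within $2\zeta$ of a grid point. Let $P_B^0$ be the spectral projection of $K_0^{1/2}$ on the points of $B$ at distance at least $\zeta$ from its ends. Weyl's inequality gives $\tr P^0_B\ge n_B-o_p(n)$. The Davis--Kahan theorem gives $\norm{P_B^0(I-P_B)}=O_p(\zeta)$.

Conditionally on $\Xi$, the rows of $W$ in an eigenbasis of $K_0$ are i.i.d.\ $\mathcal N(0,\Omega_n)$. By Kolmogorov's maximal inequality, $W'P^0W=(\tr P^0)\Omega_n+O_p(\sqrt n)$ uniformly over spectral projections $P^0$ of $K_0$ on intervals. Consequently,
\[
W'P_BW\succeq W'P_BP_B^0P_BW=W'P_B^0W+o_p(n)\succeq n_B\Omega-o_p(n)I .
\]
This proves \eqref{eq:heavy} with $J^t=\Omega^{-1}$.

\medskip\noindent\emph{Step 5: Conclusion.}
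For a heavy cell,
\[
\norm{P_Bga}^2=\norm{g_B^\perp a}^2+a'(W'P_Bg)'(W'P_BW)^{-1}(W'P_Bg)a .
\]
There are at most $\epsilon^{-3/2}$ heavy cells, and for each of them \eqref{eq:three} gives $W'P_Bg=-n_BI_r+O_p(\sqrt n)$. Combine this with \eqref{eq:tangent} and \eqref{eq:heavy}. On an event with probability converging to 1,
\[
\frac{\norm{ga}^2}n\le a'J^ta+o(1)+C\epsilon^{1/2}\frac{\norm D_F^2}n+\frac1n\sum_{B\text{ not heavy}}\norm{P_Bg}_F^2 .
\]
By \eqref{eq:three}, the last term contributes at most $C\epsilon^{1/2}$ to the expectation, and the complement of the event contributes $o(1)$. Using \eqref{eq:D},
\[
\limsup_n a'J_na\le a'J^ta+C\epsilon^{1/2}(1+1/\delta).
\]
Let $\epsilon\to0$. Then let $\delta\to0$, so that $t\to0$. We have $J^t\to J$, by Lemma \ref{lem:J}(iii) if $c<\infty$ and trivially if $c=\infty$. \qed

\bigskip
\noindent\textbf{Proof of Theorem \ref{thm:bound}}

Compute the residuals of all equations at the central parameter $\vartheta$ and the true $\alpha_2$. Together with the instruments, they are a one-to-one function of the data. Under $P_{h,O}$ they equal
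\[
\Bigl(W+n^{-1/2}Z_1\bigl[(\alpha_1+h_\alpha/\sqrt n)h_\beta,\ h_\alpha\bigr],\ \ VO'\Bigr).
\]
The mixture $\int P_{h,O}\,dO$ is therefore a smooth location family in the first block.

The law of $g$ is invariant under left multiplication by orthogonal matrices. Its columns thus satisfy $\E[g_jg_l']=(J_n)_{jl}I_n$, and $\E\langle L,g\rangle^2=\tr(L'LJ_n)$ for every fixed $n\times r$ matrix $L$. Since $Z_1$ is independent of $g$, the Fisher information for $h$ in the mixture is $\I(J_n)+o(1)$, uniformly on bounded sets. By Theorem \ref{thm:fisher}, it converges to $\I(J)$.

Let $a\neq0$ and $\varsigma=a'\I(J)^{-1}a$. Consider $h=s\,\I(J)^{-1}a/\varsigma$ for $|s|\le S$. Then $a'h=s$, and the information for $s$ converges to $1/\varsigma$. Give $s$ the prior density $S^{-1}\cos^2(\pi s/2S)$, whose Fisher information is $\pi^2/S^2$. The van Trees inequality (Gill and Levit, 1995) bounds the Bayes mean squared error from below by the reciprocal of the sum of the prior information and the average sample information. The lower limit of this error is therefore at least $(1/\varsigma+\pi^2/S^2)^{-1}$ for any estimator of $s$.

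Apply this to $\sqrt n(\hat\psi_n-a'\vartheta)$ clipped to $[-S,S]$. Its squared error is at most $\min\{n(\hat\psi_n-a'\vartheta_h)^2,4S^2\}$. Letting $S\to\infty$ proves the theorem. For estimators that do not use $X_{2i}$, the same argument applies with $\Omega_n^{-1}$ in place of $J_n$. \qed

\bigskip
\noindent\textbf{Proof of Proposition \ref{prop:oracle}}

(i) The inequalities are immediate if $c=\infty$, so let $c<\infty$. The upper bound follows from $M\succeq\Omega_\perp$. It is an equality if $c=0$, because $F$ is then a point mass at zero. The constant $f=\Omega^{-1}a$ in \eqref{eq:var} gives the lower bound.

If $a'Ja=a'\Omega^{-1}a$, this constant is a maximizer. The first order conditions in the linear directions give $(\int x\,d\mu)\Omega^{-1}a=a\int x\,dF$. Expanding \eqref{eq:mu} at infinity gives $\int x\,d\mu=\Omega\int x\,dF+\int t\,dN$. Thus $(\int t\,dN)\Omega^{-1}a=0$. Since $N$ is supported on $[1/C,C]$, this is equivalent to $N(\R)\Omega^{-1}a=0$. Conversely, the last condition gives $\Omega_\perp\Omega^{-1}a=a$, so the upper and lower bounds agree at $a$.

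(ii) The minimum of $y'Jy$ given the first coordinate $y_1$ is $y_1^2/\sigma_*^2$. Apply this to each row of $Q^{1/2}\Pi(h)$. The minimum of $h'\I(J)h$ over unrestricted $h_\alpha$ is $h_\beta'\alpha_1'Q\alpha_1h_\beta/\sigma_*^2$. Zero restrictions can only increase the minimum.

(iii) By (i), $J^{-1}\preceq\Omega$. Let $\iota$ be the first unit vector. Equality of the $(1,1)$ entries is equivalent to $J^{-1}\iota=\Omega\iota$, and hence to $(J-\Omega^{-1})\Omega\iota=0$. This always holds if $c=\infty$. If $c<\infty$, part (i) shows that it is equivalent to $N(\R)\iota=0$. By (A.2), this says that $\norm{\Gamma_n\iota}\to0$. \qed

\bigskip
\noindent\textbf{Proof of Theorem \ref{thm:attain}}

By (C.2), the true supports may be used throughout. Then $\delta:=\tilde\vartheta-\vartheta=O_p(n^{-1/2})$, by the usual fixed-dimensional argument. In this proof $\Pi$ and $\I$ are evaluated at $\vartheta_n$.

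Let $\Phi$, $T$, $A$, $J^*$ and $U$ be the quantities in \eqref{eq:weights} computed from the true $(W,K)$. They are independent of the instruments and do not depend on $O$. Note that $\norm A\le\norm T/\nu=\tO(1)$. Since $|\mathcal B_n|=\tO(1)$, the bounds below hold simultaneously over $b$. For finite $b$, write $G=(K+bI)^{-1}$ and $\hat G=(\hat K+bI)^{-1}$.

\medskip\noindent\emph{Step 1: The 1st stage residuals.}
Let $Z_{(l)}$ be the instrument matrix of the $l$th irrelevant regressor, and let $P_l$ project on its columns. Let $V_l$ be the $l$th column of $V$. Then $\Delta=V-\hat V$ has columns $P_lV_l$.

These equations use $O(n)$ instruments in total, each at most $C$ times. Sub-Gaussian concentration shows that, with probability converging to 1, $Z_{(l)}'Z_{(l)}\succeq nI/C$ for all $l$, and the matrix of all these instruments has norm at most $C\sqrt n$. On that event,
\begin{equation}\label{eq:sumP}
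\sum_lP_l\preceq\frac Cn\sum_lZ_{(l)}Z_{(l)}'\preceq CI .
\end{equation}
Chebyshev's inequality and a union bound give $\max_l\norm{V_l}^2=O_p(n)$. Conditioning on $V$ then gives $\max_l\norm{P_lV_l}^2=O_p(\log n)$. For a unit vector $x$,
\[
\norm{\Delta'x}^2\le\max_l\norm{P_lV_l}^2\sum_lx'P_lx ,
\]
so $\norm\Delta=\tO_p(1)$.

We have $K-\hat K=(\hat V\Delta'+\Delta V')/n$, and both $G^{1/2}V$ and $\hat G^{1/2}\hat V$ have norm at most $\sqrt n$. Hence $\norm{\hat G^{1/2}(K-\hat K)G^{1/2}}\le2\norm\Delta/\sqrt{nb}$. The resolvent identity now gives, in spectral norm,
\begin{equation}\label{eq:res}
\hat G-G=\tO_p(n^{-1/2}),\qquad \hat G-G=n^{-1}G(V\Delta'+\Delta V')G+\tO_p(n^{-1}).
\end{equation}

\medskip\noindent\emph{Step 2: Their effect on the score.}
I show that
\begin{equation}\label{eq:key}
n^{-1/2}Z_1'(\hat G-G)W=\tO_p(n^{-1/4}).
\end{equation}
Under (C.4.a), $Z_1$ is independent of $(\hat G-G)W$ and has centered i.i.d.\ rows. A conditional variance calculation and the first part of \eqref{eq:res} then suffice.

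Under (C.4.b), use the second part of \eqref{eq:res}. It suffices to show that $\tau=x'\Delta V'y$ is $\tO_p(n^{5/4})$ whenever $x$ and $y$ are columns of $GZ_1$ or $GW$. Condition on everything except $O$, and write $V=V_0O'$. The vectors $x$ and $y$ are then fixed. With $o_l'$ the $l$th row of $O$,
\[
\tau=\sum_l(x'P_lV_0o_l)(y'V_0o_l).
\]
Since $\E[o_lo_l']=I/p$, the conditional mean of $\tau$ is $(n/p)\,x'(\sum_lP_l)Ky$. This is $\tO_p(n)$, by \eqref{eq:sumP}, $\norm{KG}\le1$ and $c>0$.

Changing the sign of a row of $O$ leaves $\tau$ unchanged, so $O$ may be taken to have determinant one. On that group the Poincar\'e inequality $\Var(\tau)\le Cp^{-1}\E\norm{\nabla\tau}_F^2$ holds (see Meckes, 2019, Chapter 5). It bounds the conditional variance by
\[
Cp^{-2}\norm{V_0'y}^2\sum_l\norm{V_0'P_lx}^2\le Cp^{-2}n^2(y'Ky)\norm K\,\norm x^2=\tO_p(n^{5/2}).
\]
The last step uses $y'Ky=\tO_p(n)$ and $\E\norm K_F^2\le C(p^2/n+p)=O(n)$. This proves \eqref{eq:key}.

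\medskip\noindent\emph{Step 3: Linear expansion.}
Let $W_v$ be the last $k$ columns of $W$. Then
\[
\tilde W=W-Z_1\Pi(\delta)-[\,W_v\delta_\beta,\ 0\,],
\]
so $\norm{\tilde W-W}=O_p(1)$. Together with \eqref{eq:res}, this shows that $\hat A-A$ and $\hat J-J^*$ are $\tO_p(n^{-1/2})$. Because $Z_1$ is independent of $(W,K)$,
\[
n^{-1}Z_1'\phi_b(K)Z_1=n^{-1}\tr\{\phi_b(K)\}\,Q+\tO_p(n^{-1/2}),\qquad n^{-1/2}Z_1'\phi_b(K)W=\tO_p(1).
\]
Combining these with \eqref{eq:res} and \eqref{eq:key} gives
\begin{equation}\label{eq:score}
n^{-1/2}Z_1'\hat U=n^{-1/2}Z_1'U-Q\,\Pi(\sqrt n\,\delta)J^*+\tO_p(n^{-1/4}).
\end{equation}
For every $a\in\R^r$,
\begin{equation}\label{eq:Jstar}
a'J^*a=\max_y\bigl\{2y'Ta-y'(\Phi'\Phi/n+\nu I)y\bigr\}.
\end{equation}
Restricting $y$ to the block $b=\infty$ shows that $J^*\succeq(W'W/n+\nu I)^{-1}=\Omega^{-1}+o_p(1)$. This proves the first claim in (i) and shows that $\I(J^*)^{-1}=O_p(1)$.

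Define the vector $s$ by $h's=n^{-1/2}\tr\{\Pi(h)'Z_1'U\}$. Substituting \eqref{eq:score} into the normal equations of \eqref{eq:est} gives
\begin{equation}\label{eq:lin}
\sqrt n(\hat\vartheta-\vartheta)=\I(J^*)^{-1}s+\tO_p(n^{-1/4}).
\end{equation}
Given the errors, $s$ is a sum of independent centered vectors, with variance $\I(U'U/n)$. Also,
\begin{equation}\label{eq:UU}
U'U/n=J^*-\nu A'A\preceq J^* .
\end{equation}
The identities \eqref{eq:loo} and the bound $\E e_i^4=\tO(1)$ use only (C.3.a). They show that the rows of $U$ satisfy $\E\norm{U_i}^4=\tO(1)$. The conditional Lyapunov sum is therefore at most $Cn^{-3/2}\sum_i\norm{U_i}^3=\tO_p(n^{-1/2})$.

Since $J^*=\tO(1)$, studentizing changes these remainders only by logarithmic factors. The conditional law of the $t$-statistic thus approaches, in the bounded Lipschitz metric, a centered normal law with variance at most one. This completes (i).

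\medskip\noindent\emph{Step 4: The limit of $J^*$.}
Assume (C.3.b). By Lemma \ref{lem:rmt}, $T$ and $\Phi'\Phi/n$ may be replaced in \eqref{eq:Jstar} by their deterministic equivalents, at a cost of $\tO_p(n^{-1/4})$. Thus
\[
a'J^*a=\max_{(a_b)}\Bigl\{2\int a'f\,dF_n-\int f'(d\mu_n)f-\nu\sum_b\norm{a_b}^2\Bigr\}+o_p(1),\qquad f=\sum_{b\in\mathcal B_n}\phi_ba_b .
\]
By Lemma \ref{lem:J}(ii), applied to $(F_n,\mu_n)$, and by Lemma \ref{lem:J}(iii), the maximum is at most $a'Ja+o(1)$. Every fixed $f\in\mathcal F$ is eventually admissible, and its penalty vanishes. So the maximum is also at least $a'Ja-o(1)$. Hence $J^*\xrightarrow{p}J$.

The same argument applies with $2\nu$ in place of $\nu$. With $\Psi=\Phi'\Phi/n$,
\[
\tfrac\nu2A'A\preceq\nu\,T'(\Psi+\nu I)^{-1}(\Psi+2\nu I)^{-1}T=J^*(\nu)-J^*(2\nu)\xrightarrow{p}0 .
\]
By \eqref{eq:UU}, $U'U/n\xrightarrow{p}J$. Therefore $s\xrightarrow{d}\mathcal N(0,\I(J))$, and \eqref{eq:lin} gives (ii).

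The leading term of \eqref{eq:lin} does not depend on $O$. Under (C.4.b), Markov's inequality then shows that the limit holds for all $O$ outside sets of vanishing Haar measure. If $\mathcal B_n=\{\infty\}$, Steps 1 and 2 are not needed, and $J^*$ and $U'U/n$ converge to $\Omega^{-1}$ directly. This covers $c=\infty$.

Finally, consider the extension to $\beta_2\ne0$ under (C.4.a). The lower bound is unchanged, because $\beta_2$ may be revealed. Let $X_*$ contain the $k_2$ regressors in the support of $\beta_2$, so that $\norm{X_*}_F=O_p(\sqrt{nk_2})$. Estimating $\beta_2$ adds to $\tilde W$ a term of norm $O_p(k_2)$, which changes $\hat A$ and $\hat J$ by $\tO_p(k_2/\sqrt n)$. Since $Z_1$ is independent of $(\hat K,X_*)$, we have $n^{-1/2}\norm{Z_1'\phi_b(\hat K)X_*}_F=\tO_p(\sqrt{k_2})$. The additional remainder in \eqref{eq:score} is therefore $\tO_p(k_2/\sqrt n)=\tO_p(n^{-\kappa})$, and the rest of the proof is the same. \qed

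\end{document}
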